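# Safe Resource Allocation with Unknown Convex Loads: Sharp Sampling Exponents for Networks of Small Consumers

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine how many samples are needed to optimize a network with unknown loads when no experiment may exceed a capacity limit. Each consumer draws $r$ resources according to unknown convex, nondecreasing, Lipschitz functions of its setting, and has an exact local meter. The cost is known and convex. Each limit has spare capacity of at least a fraction $\gamma$ of the flexible load behind it, and each consumer is smaller than that spare capacity by a logarithmic factor. Up to logarithmic factors in $\gamma$ and the accuracy, the worst-case number of samples is $\gamma^{-1}$ for deterministic methods. For randomized methods that are safe with high probability, it is $\gamma^{-1/2}$ when $r=1$ and $\gamma^{-2/3}$ for every fixed $r\ge2$. The sample counts do not depend on the size or topology of the network. The first two lower bounds hold for one limit and a separable quadratic cost, while the third uses a nonseparable cost. The results are applied to demand response.**

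## I. INTRODUCTION

### A. Motivation

Ma, Hu and Spanos [1] studied resource allocation in which the costs are known, but the functions relating appliance settings to consumption can only be measured. Their extremum seeking controller adds a sinusoidal dither to every setting. They observed that the dither disturbs the balance of supply and demand, and they proposed to run the controller offline on a reference model. They asked how the dither affects these fluctuations and what sampling rate a discrete implementation needs.

On a physical network the two questions are linked. Bold experiments may overload a feeder, and cautious experiments take many samples. We therefore ask how many samples *any* method needs if every experiment must respect the unknown constraints.

The answer is governed by the relative headroom $\gamma$. For convex, nondecreasing, Lipschitz loads, exact local meters and sufficiently small consumers, we prove the following worst-case counts, up to logarithmic factors.

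| Methods | Samples | Upper bound | Lower bound |
|---|---|---|---|
| Deterministic | $\gamma^{-1}$ | Theorem 2 | Theorem 2 |
| Randomized, one resource | $\gamma^{-1/2}$ | Theorem 1 | Theorem 3 |
| Randomized, any fixed number $r\ge2$ of resources | $\gamma^{-2/3}$ | Theorem 1 | Theorem 4 |

Thus no deterministic dither, whatever its frequencies, is optimal on this class. Adding consumers or capacity limits does not change the exponent. Adding a second resource does, and adding further resources does not. The randomized algorithm probes along ramps with independent random phases. Each ramp is paced by the capacity that an optimistic plan has reserved for its consumer.

### B. Related Works

Constrained extremum seeking has been developed through primal-dual zeroth-order dynamics [2], sampled-data schemes [3] and safety filters [4]. These works address stability and constraint satisfaction, rather than the optimal number of samples. Safe black-box optimization [5]–[7] certifies each experiment from regularity bounds or confidence intervals, and its sample bounds grow with the dimension. Safe network pricing [8] treats unknown utilities under known constraints.

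Separability has long been exploited through piecewise-linear approximation [9], [10]. Dong et al. [11] minimize decomposable convex functions with a nearly linear total number of local subgradient queries, which need not be jointly safe. Fearnley et al. [12] learn equilibria of congestion games from trial assignments whose admissibility is known beforehand. For a general convex function, Kerger [13] shows that deterministic methods need nearly quadratically many exact values in the dimension. We know of no earlier matching bounds for safe allocation with unknown separable constraints.

Several ingredients below are borrowed. Repeated use of a coarse local model follows [9], [10] and iterative refinement [14]. Averaging solutions of a relaxation is standard in fractional packing [15], and smoothing load by random delays comes from packet routing [16]. The lower bounds draw on threshold search with a penalty for overshooting [17], pointer chasing [18], and secret sharing from random linear codes [19]. All facts that we need are proved here.

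### C. Organization

Section II contains three lemmas. Section III states the problem and proves the upper and lower bounds. Section IV treats heating, ventilation and air conditioning (HVAC) systems, and Section V discusses limitations.

## II. PRELIMINARIES

Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $u^+=\max\{u,0\}$. Constants in $O(\cdot)$ are absolute.

*Definition 1:* A random word $c\in\{0,1\}^M$ is *$q$-wise uniform* if any $q$ of its bits are independent and fair.

*Definition 2:* The *threshold game* has $M$ items. Item $p$ has a threshold $b_p$ and a bit $c_p$. The thresholds are independent and uniform on $[\delta,2\delta]$. The word $c$ is $q$-wise uniform and independent of them.

In each round a deterministic player chooses, for every item, a level $y_p$ and a guess of $c_p$. The item is *resolved* in the first round with $y_p>b_p$. The player then learns $(b_p,c_p)$, and is charged $y_p-b_p$ if the guess in that round was wrong.

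*Lemma 1:* If $X_i\in[0,\rho]$ are independent and $\mathbb E\sum_iX_i\le1/6$, then $\mathbb P(\sum_iX_i>1)\le2^{-1/\rho}$.

*Proof:* Since $4^y\le1+3y$ on $[0,1]$, we have $\mathbb E\,4^{\sum_iX_i/\rho}\le e^{1/(2\rho)}$. Apply Markov's inequality and $e^{1/2}<2$. ■

*Lemma 2:* In the threshold game, let $S$ be a stopping time for the player's observations, let $\tau\ge1$ be an integer, and let $\Gamma>0$. Consider the event that $S<\infty$ and

- at most $q/2$ items are resolved by round $S$,
- at least $q$ items are resolved by round $S+\tau$, and
- the total charge in rounds $S+1,\dots,S+\tau$ is at most $\Gamma$.

This event has probability at most
$$\frac{64M\tau\Gamma}{q^2\delta}+\frac{64}{q}.\tag{1}$$

*Proof:* Put $\xi=8\Gamma/q$, and call rounds $S+1,\dots,S+\tau$ the window. An item is *close* if it is resolved in the window with $y_p-b_p\le\xi$.

Fix $p$ and all data except $b_p$. Run the player as though $p$ were never resolved, extending its strategy arbitrarily to impossible histories. This run does not depend on $b_p$. It makes the same choices as the real run up to and including the round that resolves $p$. Hence $p$ can be close only if $b_p$ lies in one of $\tau$ fixed intervals of length $\xi$. The expected number of close items is therefore at most $M\tau\xi/\delta$. By Markov's inequality, the first term of (1) bounds the probability of having at least $q/8$ close items.

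Now condition on all thresholds, and order the resolved items by round and then by index. Among the first $q$ of them, let $Y$ count those that are resolved in the window and are not close. Let $Z$ count those among the latter whose guess is wrong.

The bits of the preceding items determine the identity of the next item, its guess, and whether it counts toward $Y$. Its own bit is conditionally fair by $q$-wise uniformity. Thus $Y-2Z$ is a sum of at most $q$ martingale differences bounded by one. Chebyshev's inequality gives $\mathbb P(Y-2Z\ge q/8)\le64/q$.

On the event in the statement, $Z\le\Gamma/\xi=q/8$, and at least $q/2$ of the first $q$ items are resolved in the window. Outside the two exceptional events, fewer than $3q/8+q/8$ are, a contradiction. ■

*Lemma 3:* Let $M$ be a sufficiently large multiple of $60$ and let $q=M/20$. There are a linear code $\mathcal C\subset\mathbb F_2^M$ and a linear map $s:\mathcal C\to\mathbb F_2^{M/3}$ such that:

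1. distinct codewords differ in more than $q$ positions;
2. a uniformly random codeword is $q$-wise uniform;
3. for every set $R$ of at most $q$ positions, $s$ maps the codewords vanishing on $R$ onto $\mathbb F_2^{M/3}$.

*Proof:* Draw $G_0,G_1\in\mathbb F_2^{M\times M/3}$ uniformly. At most $2^{0.29M}$ words have weight at most $q$. So the probability that $G_0v+G_1v'$ has weight at most $q$ for some $(v,v')\ne0$ is at most $2^{0.29M-M/3}$. The same bound holds for the probability that some $q$ rows of $G_0$ are dependent.

Fix matrices for which neither event occurs. Let $\mathcal C=\{G_0v+G_1v'\}$ and $s(G_0v+G_1v')=v'$. The weight property makes $s$ well defined and gives 1. The independence of any $q$ rows of $G_0$ gives 2 and 3. ■

## III. MAIN RESULTS

### A. Problem Formulation

There are $N$ consumers, $r$ resources and $m$ capacity limits. Consumer $i$ has a setting $x_i\in[0,1]$, where $0$ is its lowest level of service. Its consumption above that level is $f_i(x_i)\in\mathbb R^r$. We write $f(x)=(f_i(x_i))_{i\le N}$.

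The network is described by known vectors $a_{ki}\in\mathbb R_+^r$. For nonnegative loads $l=(l_i)_{i\le N}$, put
$$\|l\|_A=\max_{k\le m}\sum_{i=1}^Na_{ki}^{\mathrm T}l_i .$$
With each spare capacity scaled to one, the problem is
$$\begin{aligned}\text{(P)}\qquad\text{minimize}\quad&J(x)=W(x,f(x))\\ \text{subject to}\quad&\|f(x)\|_A\le1,\quad x\in[0,1]^N.\end{aligned}$$
Let $x^*$ be a minimizer and $J^*=J(x^*)$.

*Assumption 1:* Every component of every unknown $f_i$ is convex, nondecreasing and $1$-Lipschitz, and $f_i(0)=0$. The known cost $W:[0,1]^N\times[0,1]^{rN}\to[0,1]$ is continuous, convex, and nondecreasing in its second argument.

*Assumption 2:* For known $\gamma\in(0,1]$ and $\rho>0$,
$$\|\gamma\mathbf 1\|_A\le1,\qquad a_{ki}^{\mathrm T}\mathbf 1\le\rho\quad\text{for all }k,i.$$

Thus the network can carry a fraction $\gamma$ of everyone's largest possible load. No single consumer can use more than a fraction $\rho$ of any spare capacity.

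At each sampling instant a method applies a setting $x\in[0,1]^N$ and reads all the values $f_i(x_i)$. After $T$ samples it returns a setting $\hat x$. It *succeeds* if all $T$ samples and $\hat x$ are feasible for (P), and $J(\hat x)\le J^*+\varepsilon$. The functions $f_i$ are fixed before the method draws any random numbers.

### B. Random-Phase Ramp Algorithm

Extend $f_i$ by $f_i(u)=0$ for $u<0$ and $f_i(u)=f_i(1)+(u-1)\mathbf 1$ for $u>1$. The extension is convex, nondecreasing and $1$-Lipschitz. A probe outside $[0,1]$ is carried out at the nearest endpoint, which supplies the extended value with no greater load.

Fix $\varepsilon\in(0,1)$ and choose the parameters as follows.

- If $r=1$, let $n$ be the least power of two with $n\ge\gamma^{-1/2}$, and put $e_0=1/n$.
- If $r\ge2$, let $\nu$ be the least power of two with $\nu\ge\gamma^{-1/3}$, and put $n=\nu^2$ and $e_0=1/\nu$.

In both cases $e_0/\gamma\le n\le4/\gamma$. Let $h$ be the largest power of $1/2$ not exceeding $\varepsilon\gamma/2$, and put
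$$K=(r+1)\log_2(16/\gamma),\qquad\kappa=1+3K.$$

Probes are made in batches. A *batch of width $C$* occupies $\lceil6C\rceil$ sampling instants, and each consumer has at most one probe in it. The consumer makes that probe at an instant chosen independently and uniformly, and otherwise stays at setting $0$.

The algorithm starts at $x=0$, performs $\lceil2\kappa\ln(2/\varepsilon)\rceil$ epochs, and returns the last $x$. Within an epoch $x$ is fixed, and we write
$$d_i(u)=f_i(x_i+u)-f_i(x_i).$$
Consumer $i$ keeps a set $\mathcal U_i$ of measured offsets. Its largest element $e_i$ is called the *frontier*. An epoch has four steps.

**Step 1: local measurements.** Initialize
$$\mathcal U_i=\{-1,-\tfrac12,\dots,-h\}\cup\{0\}\cup\{h,2h,4h,\dots,e_0\}.$$
For each $u$ in this set, all consumers probe $x_i+u$ in a batch of width $1+u^+/\gamma$.

**Step 2: initial ramp, only if $r=1$.** Run $2n$ batches of width $3$. Consumer $i$ draws $V_i$ uniformly from $\{1,\dots,n\}$ and probes the offset $j/n$ in batch $V_i+j$, for $j=1,2,\dots$. It stops after the first $j$ with $d_i(j/n)\ge\gamma$ or $j=n$. These offsets are added to $\mathcal U_i$.

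**Step 3: planning and probing.** Each consumer passes through a sequence of *stages*. A stage begins with frontier $e=e_i$, a clock $\zeta_i=0$, and a fresh phase $\phi_i$ uniform on $[0,n)$.

The *ramp* of the stage consists of the offsets $u_j=e+j/n$ for $j=1,2,\dots$. It ends with the first $j$ for which $u_j=\min\{2e,1\}$ or the inequality
$$f_i(x_i+u_j)+\gamma\mathbf 1\le2\big(f_i(x_i+e)+\gamma\mathbf 1\big)\tag{2}$$
fails in some component. If $e=1$, the ramp is empty.

For $t=1,\dots,n$, do the following.

(a) With a fixed rule for ties, the coordinator minimizes $W(z,l)$ subject to
$$\begin{aligned}
&z_i=x_i+\sum_{u\in\mathcal U_i}p_{iu}u+w_ie_i,\\
&l_i=f_i(x_i)+\sum_{u\in\mathcal U_i}p_{iu}d_i(u)+w_id_i(e_i),\\
&p_{iu}\ge0,\qquad\sum_{u\in\mathcal U_i}p_{iu}\le1,\qquad0\le w_i\le1/e_i,\\
&z\in[0,1]^N,\qquad l\in[0,1]^{rN},\qquad\|l\|_A\le1.
\end{aligned}\tag{3}$$
Denote the solution by $(z^t,l^t,p^t,w^t)$. The weight $w_i$ extrapolates the secant through the frontier, so $z^t$ may be infeasible. It is never applied to the network.

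(b) Run one batch of width $7$. Consumer $i$ probes its ramp offset $u_j$ if
$$\phi_i+(j-1)/e_i\in[\zeta_i,\zeta_i+w_i^t).\tag{4}$$

(c) Increase $\zeta_i$ by $w_i^t$. If now $\zeta_i\ge2n$, add the last offset of the ramp to $\mathcal U_i$ and start a new stage.

**Step 4: update.** Replace $x$ by
$$x^+=x+\frac1{\kappa n}\sum_{t=1}^n(z^t-x).\tag{5}$$

These rules are causal. Since $w_i^t\le1/e_i$, condition (4) selects at most one probe per batch, in increasing order of $j$. A ramp has at most $ne_i$ offsets, so all of them have been probed when the clock reaches $2n$. A stage with $e_i=1$ never ends, because its clock stays at or below $n$.

*Theorem 1:* Let Assumptions 1 and 2 hold. Put $\alpha=1/2$ if $r=1$ and $\alpha=2/3$ if $r\ge2$. The algorithm takes
$$T=O\Big(r\log\frac2\gamma\,\log\frac2\varepsilon\,\Big(\gamma^{-\alpha}+\log\frac2\varepsilon\Big)\Big)\tag{6}$$
samples. Its output is always feasible and satisfies $J(\hat x)\le J^*+\varepsilon$. The probability that any sample is infeasible is at most $mT2^{-1/\rho}$. In particular, it succeeds with probability at least $1-p_0$ whenever $\rho\le1/\log_2(mT/p_0)$.

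*Proof:* We show that each plan is good, that the averaged plan is feasible, and that the probes are safe. Suppose that an epoch starts from a feasible $x$, as the first one does.

*Quality of each plan.* Put $\eta=\varepsilon/2$ and
$$(x^\circ,l^\circ)=(1-\eta)(x^*,f(x^*))+\eta(0,\gamma\mathbf 1).$$
By convexity and the two assumptions,
$$f(x^\circ)+h\mathbf 1\le l^\circ\le\mathbf 1,\qquad\|l^\circ\|_A\le1,\qquad W(x^\circ,l^\circ)\le J^*+\eta.\tag{7}$$
Fix $i$ and let $\Delta=x_i^\circ-x_i$. Convexity gives $d_i(u)\le(u/\Delta)d_i(\Delta)$ whenever $0<u/\Delta\le1$. We choose at most one nonzero weight in (3).

- If $\Delta>e_i$, take $w_i=\Delta/(2e_i)$.
- If $|\Delta|\ge h$ and $\Delta\le e_i$, choose $u\in\mathcal U_i$ with $1/2\le u/\Delta\le1$ and take $p_{iu}=\Delta/(2u)$. Such a $u$ exists because consecutive offsets of one sign have ratio at most two.
- If $0<|\Delta|<h$, take $u=\pm h$ with the sign of $\Delta$, and $p_{iu}=\Delta/(2u)$.

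In each case $z_i=x_i+\Delta/2$. In the first two cases $l_i\le f_i(x_i)+d_i(\Delta)/2$. In the third, monotonicity and the Lipschitz bound give the same inequality with an added term $h\mathbf 1/2$. Hence $z=(x+x^\circ)/2$ and $l\le(f(x)+l^\circ)/2$.

Moreover, all weights allowed in (3) satisfy
$$l_i\ge w_id_i(e_i)\ge0,\tag{8}$$
because the other terms of $l_i$ form a convex combination of values of $f_i$. So the chosen point is feasible for (3), and (7) gives
$$W(z^t,l^t)\le\tfrac12\big(J(x)+J^*+\eta\big)\quad\text{for every }t.\tag{9}$$

*Feasibility of the average.* A completed stage doubles $e_i$, or makes $e_i=1$, or doubles a component of $f_i(x_i+e_i)+\gamma\mathbf 1$. These components never decrease and lie in $[\gamma,3]$. Including the unfinished stage, each consumer therefore has at most
$$\log_2n+2+r\log_2(3/\gamma)\le K$$
stages in the epoch. The weights $w_i^t$ of one stage sum to at most $2n+1/e_i\le3n$. Consequently
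$$\sum_{t=1}^n\Big(\sum_up_{iu}^t+w_i^t\Big)\le n+3Kn=\kappa n.$$
Thus $x_i^+-x_i$ is a convex combination of measured offsets, with the unused weight on $0$. Jensen's inequality gives
$$f(x^+)\le\Big(1-\frac1\kappa\Big)f(x)+\frac1{\kappa n}\sum_{t=1}^nl^t.$$
By (5), $x^+$ is the same convex combination of $x$ and the $z^t$. So $x^+$ is feasible, and (9) yields
$$J(x^+)-J^*-\eta\le\Big(1-\frac1{2\kappa}\Big)\big(J(x)-J^*-\eta\big).$$
The initial gap is at most one, so the final gap is at most $\eta+\varepsilon/2=\varepsilon$.

*Safety.* The offsets of a ramp depend only on $f_i$, $x_i$ and $e_i$. The coordinator uses its result only when the clock reaches $2n$, whatever the phase was. By induction, for fixed $f$, all iterates, plans, frontiers and clocks are deterministic. The random numbers affect only the times of the probes. Hence the loads of different consumers at any instant are independent.

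Let $\bar l_i$ be the expected load of the probe of consumer $i$ in a batch, counting zero when it has none. We claim that $\|\bar l\|_A$ is at most the width of the batch.

In Step 1, $\bar l\le f(x)+u^+\mathbf 1$, which gives the claim.

In Step 2, each of at most $n$ probes falls in a given batch with probability at most $1/n$. Each has load at most $f_i(x_i)+\gamma$, except that the last may be larger by $1/n$. Therefore $\bar l_i\le f_i(x_i)+\gamma+n^{-2}\le f_i(x_i)+2\gamma$, and $\|\bar l\|_A\le3$.

In Step 3, consider a consumer with $e=e_i<1$ and write $w=w_i^t$. By (4), each of its at most $ne$ ramp offsets is probed in iteration $t$ with probability at most $w/n$. By (2), each has load at most $2f_i(x_i+e)+\gamma\mathbf 1$, except that the last may be larger by $\mathbf 1/n$. Since $we\le1$ and $e\le1$,
$$\begin{aligned}\bar l_i&\le we\big(2f_i(x_i)+2d_i(e)+\gamma\mathbf 1\big)+\frac w{n^2}\mathbf 1\\&\le2f_i(x_i)+2wd_i(e)+\gamma\mathbf 1+\frac w{n^2}\mathbf 1.\end{aligned}\tag{10}$$
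If $r\ge2$, then $w/n^2\le1/(e_0n^2)=\nu^{-3}\le\gamma$. If $r=1$, then Step 2 and monotonicity ensure $d_i(e)\ge\gamma\ge n^{-2}$, so $w/n^2\le wd_i(e)$. In both cases (8) gives
$$\bar l\le2f(x)+3l^t+2\gamma\mathbf 1,$$
and so $\|\bar l\|_A\le7$. This proves the claim.

At any instant, the load on a limit is now a sum of independent terms in $[0,\rho]$ with total mean at most $1/6$. Lemma 1 and a union bound give the stated probability.

*Sample count.* Step 1 takes $O(\log(1/h)+e_0/\gamma)$ samples, and Steps 2 and 3 take $O(n)$. An epoch therefore takes $O(\gamma^{-\alpha}+\log(2/\varepsilon))$ samples, which gives (6). ■

*Remark 1:* The last term of (10) is the risk of stepping over an unseen bend. With one resource, the capacity reserved by the plan covers this risk. With two, the plan may reserve one resource while the bend occurs in the other. Theorem 4 shows that the resulting loss cannot be avoided.

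### C. Deterministic Methods and a Single Resource

The next two lower bounds use $r=m=1$ and the problem
$$\text{minimize}\quad\frac1N\sum_{i=1}^N(1-x_i)^2\qquad\text{subject to}\quad\sum_{i=1}^Nf_i(x_i)\le\gamma N.\tag{11}$$
Here $\rho=1/(\gamma N)$, which can be made arbitrarily small. In every lower bound we count the output as sample $T+1$.

*Theorem 2:* (a) Let Assumptions 1 and 2 hold with $m\lceil6/\gamma\rceil2^{-1/\rho}<1$. Then a deterministic method always succeeds with
$$O\Big(\gamma^{-1}\log\frac2\varepsilon\,\log\frac2{\varepsilon\gamma}\Big)$$
samples.

(b) Let $\varepsilon\le1/32$. A deterministic method that succeeds on (11) for all $f$ satisfying Assumption 1 has $T+1\ge1/(2\gamma)$.

*Proof:* (a) Assign the consumers at random to $\lceil6/\gamma\rceil$ classes. By Lemma 1, some assignment satisfies $\sum_{i\in I}a_{ki}^{\mathrm T}\mathbf 1\le1$ for every class $I$ and every $k$. Fix it, and carry out each batch safely by activating one class at a time.

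Run the algorithm with $n=e_0=K=1$ and without Step 2. Step 3 then makes no probes, and the convergence proof of Theorem 1 applies with $\kappa=4$. Each epoch has $O(\log(1/h))$ batches.

(b) Run the method on $f=0$. Let $b_i^t$ be the largest setting of consumer $i$ in the first $t$ samples, with $b_i^0=0$. The functions $f_i(u)=(u-b_i^t)^+$ produce the same first $t$ readings, so sample $t+1$ must be feasible for them. This means $\sum_i(b_i^{t+1}-b_i^t)\le\gamma N$.

The mean setting of the output is therefore at most $(T+1)\gamma$. For $f=0$ we have $J^*=0$, so success requires a mean of at least $1/2$. ■

*Theorem 3:* Let $N\ge2000$ be a multiple of four and let $\varepsilon\le1/32$. Suppose that a randomized method succeeds on (11) with probability at least $2/3$ for every $f$ satisfying Assumption 1. Then $T+1\ge\gamma^{-1/2}/100$.

*Proof:* Draw independent fair bits $c_i$ and independent thresholds $b_i$ uniform on $[1/4,1/2]$. Consumer $i$ is *free*, with $f_i=0$, if $c_i=1$. Otherwise $f_i(u)=(u-b_i)^+$. Fix the method's random numbers so that it succeeds with probability at least $2/3$ over this draw. It is then a player in the threshold game, with levels $x_i$ and all guesses equal to $1$.

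Raising a free consumer to setting $1$ preserves feasibility. Hence a successful output has at most $N/8$ free consumers at or below $1/2$. By Chebyshev's inequality, at least $3N/8$ consumers are free, except with probability $16/N$. Apart from that exception, success resolves at least $N/4$ items at a total charge of at most $(T+1)\gamma N$.

Apply Lemma 2 with $M=N$, $q=N/4$, $\delta=1/4$, $S=0$ and $\tau=T+1$. It gives
$$\frac23\le4096(T+1)^2\gamma+\frac{272}N,$$
which implies the claim. ■

*Remark 2:* Some bound on $\rho$ is necessary for randomization to help. Take $N=1$ in (11) and $\varepsilon\le1/32$. On $f=0$, a method with success probability $2/3$ passes the setting $1/2$ with at least that probability. For $f(u)=(u-b)^+$ with $b$ uniform on $[0,1/2]$, it therefore crosses $b$ with probability at least $2/3$. Its first crossing is within $\gamma$ of $b$ with probability at most $2(T+1)\gamma$. Hence $T+1\ge1/(6\gamma)$.

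### D. Two or More Resources

*Theorem 4:* There are absolute constants $c_0,\gamma_0>0$ with the following property. For every $r\ge2$, $\gamma\le\gamma_0$ and $\rho>0$, there are a network with $m\le\gamma^{-2}$ and a cost $W$, satisfying Assumptions 1 and 2, on which the following holds. Every randomized method that succeeds for $\varepsilon=1/4$ with probability at least $2/3$, for every admissible $f$, has
$$T\ge c_0\gamma^{-2/3}.$$

*Proof:* It suffices to treat $r=2$. We hide a route through about $\gamma^{-1/3}$ groups of consumers. The second resource makes each group slow to explore. The first resource prevents exploring many groups in advance.

*The network.* Put
$$\delta=\gamma^{1/3},\qquad D=\Big\lfloor\frac1{320\delta}\Big\rfloor,\qquad\tau=\Big\lfloor\frac1{1000\delta}\Big\rfloor,$$
and take $\gamma_0$ so small that $D,\tau\ge2$. Let $B=2^\beta$ be the largest power of two not exceeding $1/(2\gamma)$.

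Take $M$, $q$, $\mathcal C$ and $s$ from Lemma 3, with $M/3\ge D\beta$, $q\ge6400$ and $M\ge1/(\gamma\rho)$. Split the first $D\beta$ bits of $s(c)$ into blocks $s_1(c),\dots,s_D(c)\in\mathbb F_2^\beta$.

There are $D$ layers. Layer $t$ contains the groups $(t,j)$ for $j\in\mathbb F_2^\beta$. Each group has $M$ pairs of consumers, labelled $(p,0)$ and $(p,1)$. Each layer and each group has one limit:
$$\sum_{i\in\text{layer}}f_i^{(1)}(x_i)\le M,\qquad\sum_{i\in\text{group}}f_i^{(2)}(x_i)\le2\gamma M.\tag{12}$$
A layer has $2BM\le M/\gamma$ consumers and a group has $2M$. So Assumption 2 holds, and $m=D(B+1)\le\gamma^{-2}$.

*The loads.* Every consumer has $f_i^{(1)}(u)=u$. Each group independently receives a uniform word $c\in\mathcal C$ and independent thresholds $b_p$ uniform on $[\delta,2\delta]$. In pair $p$, consumer $(p,c_p)$ is *free*, with $f^{(2)}=0$. The other consumer is *blocked*, with $f^{(2)}(u)=(u-b_p)^+$.

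*The cost.* A *schedule* is a sequence $\omega=(c^1,\dots,c^D)\in\mathcal C^D$. Its route is
$$j_t(\omega)=\sum_{u<t}s_t(c^u),\qquad t=1,\dots,D.\tag{13}$$
Let $v(\omega)\in\{0,1\}^N$ equal one exactly on the consumers $(p,c_p^t)$ of the groups $(t,j_t(\omega))$. Define
$$W(x,l)=1-\max\Big\{\sum_\omega\mu_\omega:\ \mu\ge0,\ \sum_\omega\mu_\omega\le1,\ \sum_\omega\mu_\omega v(\omega)\le x\Big\}.$$
This function is convex and piecewise linear, takes values in $[0,1]$, and does not depend on the random loads.

Define the *true schedule* $\omega^*$ recursively, by letting $c^t$ be the word of group $(t,j_t)$. From now on $j_t$ denotes its route. The setting $v(\omega^*)$ is feasible, so $J^*=0$.

Fix the method's random numbers. We may assume that it never violates a layer limit. These limits are known, so it can switch permanently to setting $0$ instead, without losing any successful run. Let it also use setting $0$ after round $T+1$.

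A pair is *resolved* once one of its two settings has exceeded its threshold. Until then, both of its readings of the second resource are zero. Let $\sigma_t$ be the first round by which at least $q$ pairs of group $(t,j_t)$ are resolved, with $\sigma_t=\infty$ if there is none. Put $S_t=\max_{u\le t}\sigma_u$. We suppose that
$$T+1\le\tau(D-1)/2\tag{14}$$
and show that the probability of success is at most $1/5$.

*Success implies $S_D\le T+1$.* A successful output $\hat x$ dominates a mixture $\sum_\omega\mu_\omega v(\omega)$ of total weight at least $3/4$. By (12), the settings of the blocked consumers in any group sum to at most $2\delta M+2\gamma M\le4\delta M$.

A schedule that first differs from $\omega^*$ in layer $t$ uses the group $(t,j_t)$ with a wrong codeword. It therefore puts more than $q$ ones on blocked consumers of that group. All such schedules have total weight at most $4\delta M/q=80\delta$. Summing over $t$ gives
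$$\mu_{\omega^*}\ge\frac34-80D\delta\ge\frac12>2\delta.$$
So the output resolves every pair on the true route.

*The next group is rarely explored in advance.* Fix $t<D$. On the event $S_t\le T+1$, let $H$ be the set of $j$ such that more than $q/2$ pairs of group $(t+1,j)$ are resolved by round $S_t$. The layer limit allows at most $M/\delta$ pairs of a layer to be resolved per round. Hence $|H|\le40(T+1)/\delta$. We claim that
$$\mathbb P(S_t\le T+1,\ j_{t+1}\in H)\le\frac{40(T+1)}{\delta B}\le160(T+1)\delta^2\le\frac1{4000}.\tag{15}$$
The last two inequalities follow from $B>1/(4\gamma)$ and (14).

To prove the first, condition on all thresholds. For each $y\in\mathbb F_2^\beta$ and each set $R$ with $|R|<q$, use Lemma 3 to fix a codeword $\chi(R,y)$ that vanishes on $R$, has $s_{t+1}=y$, and has all other blocks equal to zero.

On the event $S_t\le T+1$, let $u\le t$ be the least index with $\sigma_u=S_t$. Let $R$ be the set of pairs of group $(u,j_u)$ resolved *before* round $S_t$, so that $|R|<q$. Add $\chi(R,y)$ to the word of this group.

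No reading before round $S_t$ changes. The settings and resolved pairs through round $S_t$ are therefore unchanged. By (13), so are $j_1,\dots,j_t$. Hence $S_t$, $u$, $R$ and $H$ are unchanged, while $j_{t+1}$ becomes $j_{t+1}+y$.

For each $y$, this map is an involution of the event $\{S_t\le T+1\}$. It preserves probability because the words are independent and uniform. Averaging over $y$ proves (15).

*An unexplored group is rarely explored quickly.* Condition on layers $1,\dots,t$, which determine $j_{t+1}$. Then condition on all remaining groups except $(t+1,j_{t+1})$. The data of that group keep their original distribution.

On its pairs, the method is a player in the threshold game. The level of a pair is the larger of its two settings, and the guess is the label of a consumer attaining it. A wrong guess means that this consumer is blocked, so the charge is part of the load in (12). A successful run is thus charged at most $2\gamma M$ per round.

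Under this conditioning $S_t$ is a stopping time. Lemma 2 with $\Gamma=2\gamma M\tau$ gives
$$\mathbb P(\text{success},\ j_{t+1}\notin H,\ \sigma_{t+1}\le S_t+\tau)\le51200\,\tau^2\delta^2+\frac{64}q\le0.062.\tag{16}$$

*Conclusion.* By (15) and (16), for every $t<D$,
$$\mathbb P(\text{success},\ S_{t+1}\le S_t+\tau)\le\frac1{10}.$$
On success, $S_D\le T+1$. By (14), at least half of the $D-1$ increments $S_{t+1}-S_t$ are then at most $\tau$. Taking expectations gives $\mathbb P(\text{success})\le1/5$.

This holds for every value of the method's random numbers, contradicting the assumed probability $2/3$. So (14) fails, and $T+1>\tau(D-1)/2$. The theorem follows. ■

*Remark 3:* In all three lower bounds, $\rho$ can be made arbitrarily small while $m$ and $\gamma$ stay fixed. They therefore apply within the class on which the upper bounds guarantee safety. They place no restriction on computation or communication.

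## IV. APPLICATIONS TO DEMAND RESPONSE WITH HVAC SYSTEMS

Consider the cooling program of [1], with limits added on supply, feeders and transformers. Unit $i$ has a set point $\theta_i\in[\theta_i^{\min},\theta_i^{\max}]$. It draws an unknown power $P_i(\theta_i)$, which is convex and nonincreasing. Let $L_i$ be a known bound on its absolute slope, multiplied by the length of the interval. Define
$$x_i=\frac{\theta_i^{\max}-\theta_i}{\theta_i^{\max}-\theta_i^{\min}},\qquad f_i(x_i)=\frac{P_i(\theta_i)-P_i(\theta_i^{\max})}{L_i}.$$

Network element $k$ serves a set $I_k$ of units. Suppose that it has spare capacity $H_k>0$ when all units are at their warmest set points. One sample determines these numbers. Taking $a_{ki}=L_i/H_k$ for $i\in I_k$, and zero otherwise, gives Assumption 2 with
$$\gamma=\min\Big\{1,\ \min_k\frac{H_k}{\sum_{i\in I_k}L_i}\Big\},\qquad\rho=\max_k\max_{i\in I_k}\frac{L_i}{H_k}.$$

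The objective in [1] is a weighted sum of quadratic discomfort costs and a convex increasing supply cost. Set the supply equal to the total consumption and rescale the objective to $[0,1]$. Then Assumption 1 holds with $r=1$.

If $\rho\le1/\log_2(mT/p_0)$, Theorem 1 finds $\varepsilon$-optimal set points with $\gamma^{-1/2}$ samples, up to logarithmic factors. With probability at least $1-p_0$, no element is overloaded at any sample. Problem (11) is a program of this kind, with one supply limit and no supply cost, so Theorems 2 and 3 apply as well.

Suppose that the optimization must finish within a time $t_0$, and that the units settle between samples. Up to logarithmic factors, the worst-case sampling rate required is then $\gamma^{-1/2}/t_0$ with randomization and $\gamma^{-1}/t_0$ without it. These thresholds concern all methods. They are distinct from the stability threshold of the particular primal-dual iteration in [1].

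If the units also draw a second limited resource that satisfies both assumptions, such as chilled water, Theorem 1 applies with exponent $2/3$.

## V. CONCLUSIONS

For networks of small consumers with convex, nondecreasing, Lipschitz loads, the number of samples needed for safe optimization is governed by the headroom. Its exponent is $1$ for deterministic methods, $1/2$ for randomized methods with one resource, and $2/3$ for randomized methods with any larger fixed number of resources.

The results assume static loads and exact meters. The algorithm is centrally coordinated and keeps most consumers at their lowest setting while it experiments, so it controls overloads but not discomfort during learning. Its constants are large, and we make no claim about numerical performance at moderate headroom. The effects of measurement noise and of known curvature bounds remain open, as does the question of whether the exponent $2/3$ is necessary for separable costs.
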